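# Solution Repair on Binary Linear Inequalities: Polynomial for Powers of One Integer, NP-Complete on a Cycle Otherwise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blaise, Artigues and Benoist repair the damage caused by a local move with a propagation procedure that never reverses a variable. On binary linear inequalities, their procedure finds a repair whenever one exists, but it may need exponentially many steps. We determine when this cost can be avoided, for integer variables whose interval domains are written in binary.

The answer depends on which ratios between the two coefficients of an inequality are allowed. If all of them are, up to sign and inversion, powers of one integer, we compute the repair in polynomial time on any network, and we also decide feasibility without an initial solution. For every other set of ratios, the existence of a repair is NP-complete, even on a single cycle with bounded coefficients and right-hand sides. In particular, coefficients of absolute value at most 2 are tractable, and the coefficients 2 and 3 are not. On the hard cycles, the linear dependence of propagation on the smallest domain size is essentially optimal under the Strong Exponential Time Hypothesis.

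**Keywords:** Constraint propagation – Repair algorithm – Two variables per inequality – Complexity dichotomy – Lower bounds

## 1 Introduction

A local move applied to a tightly constrained solution usually makes it infeasible. Blaise, Artigues and Benoist (2020) [3] restore feasibility by fixing violated constraints in turn, without ever shifting a variable back. For inequalities $aX+bY\le c$, every step is forced, and the procedure finds a repair whenever there is one [3, Properties 2 and 3]. They do not bound its running time. In this paper, we ask how much faster any algorithm can compute the same repair on integer variables.

Lagarias (1985) [14] proved that integer feasibility with two variables per inequality is NP-complete when the coefficients are unrestricted. Pseudo-polynomial algorithms were given by Hochbaum and Naor (1994) [11] and by Bar-Yehuda and Rawitz (2001) [2]. Unit coefficients are tractable, as shown by Jaffar *et al.* (1994) [13]. The closest work to ours is that of Bordeaux *et al.* (2011) [4]. They proved that deciding whether bound propagation has a nonempty fixpoint is NP-complete for binary inequalities and polynomial for unit coefficients. They left open whether a larger bound on the coefficients gives some form of fixed-parameter tractability [4, Section 3.4.3].

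Some neighboring cases have also been studied. Divisibility between coefficients is known to help on star-shaped systems, such as mixing sets [7] and simultaneous congruences with tolerances [8]. Wojciechowski and Subramani (2023) [20] treat coefficients $\pm1,\pm2$ over the reals. Briański *et al.* (2025) [6] prove NP-hardness for path-like systems of equations with small coefficients, whose rows may contain many variables.

We classify all sets of coefficient ratios. Powers of one integer are tractable on arbitrary networks, including those whose cycles multiply values by factors other than 1. Every other set is NP-complete on a single cycle. For binary inequalities, this answers the question of [4]: the coefficient bound 2 is polynomial, and the bound 3 is NP-complete. To our knowledge, both sides of the classification are new.

Section 2 defines the problem and states the results. Section 3 gives the polynomial algorithm, and Section 4 builds the hard cycles. Section 5 derives the fine-grained lower bound and a consequence for weighted Petri net circuits.

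## 2 Repair problem: definitions and main results

**Definition 1** (Network). *A network consists of integer variables $X$ with domains $[\underline x,\overline x]$, and of inequalities $aX+bY\le c$ on two distinct variables, where $a,b,c\in\mathbb Z$ and $ab\ne0$. All numbers are written in binary. The ratio of such an inequality is $\max(|a/b|,|b/a|)$. The network is over a set $\Lambda$ if all its ratios belong to $\Lambda$. It is a cycle if it has the form*
$$a_iX_{i-1}+c_i\le b_iX_i\quad(1\le i\le L),\qquad a_i,b_i>0,\qquad X_L=X_0 .$$

We write $|I|$ for the length of an input, and $D_{\min}$, $D_{\max}$ for the smallest and largest domain sizes. A *box* is a product of integer intervals. The *projection* of a point on a nonempty box takes the nearest value in each interval.

**Definition 2** (Repair). *We are given a network, a solution $\mathcal S_0$, and a move, which assigns new values in their domains to some variables. The new value of an increased variable becomes its lower bound, and that of a decreased variable becomes its upper bound. A repair is a solution lying in the resulting box.*

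**Repair mechanism.** We recall the propagation of [3]. Since $\mathcal S_0$ is feasible, a violated inequality contains a variable that has moved in the harmful direction and cannot move back. The other variable is shifted by the least amount that restores the inequality, and its bound is tightened accordingly. The procedure fails if this is impossible.

No step discards a value used by a repair, and the current assignment is always the projection of $\mathcal S_0$ on the current box. So, if a repair exists, the output is the *closest repair*: it is at least as close to $\mathcal S_0$ as any other repair, in every coordinate.

With $m$ inequalities, propagation performs $O(mD_{\max})$ constraint checks. On a cycle in which the move raises one variable, the steps go around the cycle in order, so there are at most $LD_{\min}$ of them.

**Theorem 1.** *Let $\Lambda$ be a set of rational numbers, all at least 1.*

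1. *Suppose that $\Lambda\subseteq\{1,\beta,\beta^2,\dots\}$ for some integer $\beta\ge2$. On networks over $\Lambda$, one can decide in polynomial time whether a repair exists, and compute the closest one. One can also decide in polynomial time whether such a network has a solution, and compute one.*
2. *Otherwise, deciding whether a repair exists is NP-complete. This holds even for cycles over $\Lambda$ in which all $a_i,b_i,|c_i|$ are bounded by a constant depending on $\Lambda$, and the move raises one variable by one.*

The Strong Exponential Time Hypothesis (SETH) [12] states that, for every $\varepsilon>0$, there is a $w$ such that $w$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\varepsilon)n})$.

**Theorem 2.** *Assume SETH, and let $0<\varepsilon<1$. Consider cycles in which the move raises one variable by one.*

1. *For every $\Lambda$ in case 2 of Theorem 1, no algorithm decides the existence of a repair on cycles over $\Lambda$ in time $D_{\min}^{1-\varepsilon}|I|^{O(1)}$.*
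2. *There is an integer $v$ such that no algorithm does so in time $D_{\max}^{1-\varepsilon}|I|^{O(1)}$ on cycles with coefficients $v$ and $v+1$.*

Case 1 of Theorem 1 is not achieved by propagation itself.

**Example 1.** Take variables $X,Y_1,\dots,Y_k\in[0,2^k]$ and the constraints
$$2^jY_j-2^{j-1}+1\ \le\ X\ \le\ 2^jY_j+2^{j-1}-1\qquad(1\le j\le k).$$
The $j$-th pair forbids $X\equiv2^{j-1}\pmod{2^j}$, so together they force $2^k\mid X$. Start from the zero solution and move $X$ to 1. When $Y_j$ is raised, it satisfies $2^jY_j\le X+2^{j-1}$, so it can push $X$ by at most one. Propagation therefore takes at least $2^k-1$ steps, in any order.

## 3 Repair when the ratios are powers of one integer

In this section, $\beta\ge2$ is an integer. We first solve monotone systems, and then reduce general networks to them.

**Definition 3** (Monotone system). *A monotone system has integer unknowns $x_1,\dots,x_n$, bounds $\underline x_i\le x_i\le\overline x_i$, and arcs $(i,j,c)$, with $c\in\mathbb Z$, of three kinds:*
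$$\text{flat: } x_j\ge x_i+c;\qquad \text{up: } x_j\ge\beta x_i+c;\qquad \text{down: } \beta x_j\ge x_i+c .$$

**Proposition 1.** *One can compute in polynomial time the coordinatewise least solution of a monotone system, or report that it has no solution.*

We set $D=\max(1,\max_i(\overline x_i-\underline x_i))$ and $H=\lceil\log_\beta(2D)\rceil$.

### 3.1 Saturation of a monotone system

The algorithm maintains a matrix $\Delta$ such that every solution satisfies $x_j\ge x_i+\Delta_{ij}$. Given an up arc $(i,k,c)$ and a down arc $(l,j,c')$, every solution satisfies $\beta x_j\ge\beta x_i+c+\Delta_{kl}+c'$. By integrality,
$$x_j\ \ge\ x_i+\left\lceil\frac{c+\Delta_{kl}+c'}{\beta}\right\rceil .\tag{1}$$
This is a Chvátal–Gomory cut. Summarizing an up step and its matching down step by one arc is an idea from pushdown reachability [5]. The difficulty here is to bound how many times the summaries can improve.

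To *close* $\Delta$ is to replace its entries by longest-path lengths, so that $\Delta_{ij}\ge\Delta_{ik}+\Delta_{kj}$. A positive cycle proves infeasibility. Within each round or pass below, all updates are simultaneous.

**Algorithm 1** Least solution of a monotone system

1. Let $\Delta_{ij}$ be the largest of $\underline x_j-\overline x_i$, the constants of the flat arcs from $i$ to $j$, and 0 if $i=j$. Close $\Delta$.
2. **Rounds.** Until nothing changes: for all up arcs $(i,k,c)$ and down arcs $(l,j,c')$, set $\Delta_{ij}\leftarrow\max(\Delta_{ij},\lceil(c+\Delta_{kl}+c')/\beta\rceil)$; then close $\Delta$.
3. Set $x_j\leftarrow\max_i(\underline x_i+\Delta_{ij})$ for all $j$.
4. **Down passes.** Until nothing changes: for all down arcs $(i,k,c)$ and all $j$, set $x_j\leftarrow\max(x_j,\lceil(x_i+c)/\beta\rceil+\Delta_{kj})$.
5. **Up passes.** Until nothing changes: for all up arcs $(i,k,c)$ and all $j$, set $x_j\leftarrow\max(x_j,\beta x_i+c+\Delta_{kj})$.
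6. Return $x$.

### 3.2 Properties of the saturation

The next lemma is where we use the fact that any two powers of $\beta$ are comparable for divisibility.

**Lemma 1** (Nested rounding). *Let $0=p_0\le p_1\le\dots\le p_R$ be real numbers, and let $\sigma_0,\dots,\sigma_R\in\{\beta^e:e\in\mathbb Z\}$. There exist $y_r\in\sigma_r\mathbb Z$ such that $y_0=0$ and, for $1\le r\le R$,*
$$0\le y_r-y_{r-1}\le p_r-p_{r-1},\qquad y_r\ge p_r-\sum_{s=0}^R\sigma_s .$$

*Proof.* Let $\psi_0=0$, and let $\psi_r$ be $\psi_{r-1}+p_r-p_{r-1}$ rounded down to a multiple of $\sigma_r$. Then $\psi_r\ge0$ and $\psi_r\ge p_r-\sum_s\sigma_s$. Define $y_r=\min_{r'\ge r}\psi_{r'}$. This sequence is nondecreasing, starts at 0, and satisfies the lower bound. If $y_{r-1}<y_r$, then $y_{r-1}=\psi_{r-1}$, so $y_r-y_{r-1}\le\psi_r-\psi_{r-1}\le p_r-p_{r-1}$.

Suppose that $y_r\notin\sigma_r\mathbb Z$, and let $z$ be the least multiple of $\sigma_r$ above $y_r$. Since $\psi_r\in\sigma_r\mathbb Z$, we have $\psi_r\ge z$. Let $r'>r$ be the first index with $\psi_{r'}<z$. This value was obtained by rounding down a number at least $z$, so $z\notin\sigma_{r'}\mathbb Z$. Hence $\sigma_{r'}$ does not divide $\sigma_r$, and must be a multiple of it. It follows that $\psi_{r'}\le z-\sigma_r<y_r$, which contradicts the definition of $y_r$. □

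**Lemma 2.** *If the system has a solution, at most $H+n^2(2n+1)$ rounds change $\Delta$.*

*Proof.* Let $x^*$ be a solution. Translating the unknowns by $-x^*$ adds $x_i^*-x_j^*$ to $\Delta_{ij}$ at every stage, so we may assume that $x^*=0$. Every arc then has a nonnegative *cost* $w=-c$.

Let $s^t$ be the matrix $-\Delta$ after $t$ rounds, where rounds are continued indefinitely. Its entries are nonnegative integers, nonincreasing in $t$, and $s^0_{ij}\le2D$.

For $T\ge0$, let $G_T$ be the digraph with nodes $(i,h)$, $0\le h\le T$, and the following arcs:

- $(i,h)\to(j,h)$, of length $\beta^{-h}s^0_{ij}$, for all $i,j$;
- $(i,h)\to(k,h+1)$, of length $\beta^{-h-1}w$, for each up arc from $i$ to $k$ of cost $w$;
- $(l,h+1)\to(j,h)$, of length $\beta^{-h-1}w'$, for each down arc from $l$ to $j$ of cost $w'$.

Let $d_T(i,j)$ be the distance from $(i,0)$ to $(j,0)$. We prove three inequalities.

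**(a)** $s^T_{ij}\le d_T(i,j)$.

We use induction on $T$. Cut a path at its visits to layer 0. Each piece is an arc of layer 0 or an excursion. An arc from $(i',0)$ to $(j',0)$ has length $s^0_{i'j'}\ge s^T_{i'j'}$.

The layers $h\ge1$ form a copy of $G_{T-1}$ scaled by $1/\beta$. So an excursion from $(i',0)$ to $(j',0)$, entering layer 1 at $k$ and last leaving it at $l$, has length at least
$$\frac{w+d_{T-1}(k,l)+w'}{\beta}\ \ge\ \frac{w+s^{T-1}_{kl}+w'}{\beta}\ \ge\ s^T_{i'j'} .$$
We conclude by the triangle inequality for $s^T$.

**(b)** $d_H(i,j)\le d_T(i,j)+1$ for $T\ge H$.

If a path in $G_T$ visits layer $H$, replace its portion between the first and last visits by one arc of that layer. The new path lies in $G_H$. The removed portion has nonnegative length, and the new arc has length at most $2D\beta^{-H}\le1$.

**(c)** $s^T_{ij}\ge d_T(i,j)-2n$.

For each node $\nu$, let $p_\nu$ be the smaller of $d_T(i,j)$ and the distance from $(i,0)$ to $\nu$. Give the nodes of layer $h$ the spacing $\sigma_\nu=\beta^{-h}$. The spacings sum to at most $2n$, whatever $T$ is.

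Sort the nodes by $p_\nu$, with $(i,0)$ first, and apply Lemma 1. We obtain numbers $y_\nu\in\sigma_\nu\mathbb Z$ with
$$y_{(i,0)}=0,\qquad y_{(j,0)}\ge d_T(i,j)-2n .$$
For each arc $\nu\to\nu'$, we have $y_{\nu'}-y_\nu\le\max(0,p_{\nu'}-p_\nu)$, which is at most the length of the arc.

We claim that, whenever $h+t\le T$,
$$y_{(l,h)}-y_{(k,h)}\le\beta^{-h}s^t_{kl}\qquad\text{for all }k,l.\tag{2}$$
For $t=0$, this follows from the arcs inside layer $h$. Assume (2) for $t$, and let $h+t+1\le T$. For an up arc from $i'$ to $k$ and a down arc from $l$ to $j'$, we get
$$y_{(j',h)}-y_{(i',h)}\le\beta^{-h}\,\frac{w+s^t_{kl}+w'}{\beta}.$$
The left side is a multiple of $\beta^{-h}$, so the fraction can be rounded down. This is exactly the update of a round. Closing the matrix only adds such inequalities together, so (2) holds for $t+1$. Taking $h=0$ and $t=T$ proves (c).

For every $T\ge H$, the three inequalities give
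$$s^H_{ij}\le d_H(i,j)\le d_T(i,j)+1\le s^T_{ij}+2n+1 .$$
After round $H$, each of the $n^2$ integer entries can therefore decrease at most $2n+1$ times. □

**Lemma 3.** *If the system has a solution, at most $H+n$ down passes and $n$ up passes change $x$, and Algorithm 1 returns the least solution.*

*Proof.* From step 3 on, $\underline x\le x\le x^*$ for every solution $x^*$, because each update uses valid inequalities. Moreover, $x_j\ge x_i+\Delta_{ij}$ holds after step 3 and after every pass, because $\Delta$ is closed.

1. *Down passes.* Let $z^t$ be the vector after $t$ down passes, let $z$ be its final value, and let $e_t=\max_j(z_j-z^t_j)$. If $z_j>z_j^0$, then $z_j\le\lceil(z_i+c)/\beta\rceil+\Delta_{kj}$ for some down arc $(i,k,c)$. Hence $z^{t+1}_j\ge z_j-\lceil e_t/\beta\rceil$, and so $e_{t+1}\le\lceil e_t/\beta\rceil$. Since $e_0\le D$, we have $e_H\le1$. At most $n$ later passes make a change.

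2. *Up passes.* A change in pass $t\ge2$ is caused by an unknown that changed in pass $t-1$. If pass $n+1$ makes a change, tracing these causes back meets some unknown $x_j$ twice, with values $y<y'$. Composing the updates in between gives an affine map $g$ of slope greater than 1, with $g(y)=y'$. Every solution satisfies $x^*_j\ge g(x^*_j)$ and $x^*_j\ge y$. But then $g(x^*_j)-x^*_j\ge g(y)-y>0$, a contradiction.

3. *Feasibility.* The output satisfies the bounds, the flat arcs and the up arcs. Consider a down arc $(l,j,c')$. If no up pass changed $x_l$, then $\beta x_j\ge\beta z_j\ge z_l+c'=x_l+c'$. Otherwise, $x_l\le\beta x_i+c+\Delta_{kl}$ for some up arc $(i,k,c)$. Since $\Delta$ is saturated under (1),
$$\beta x_j\ \ge\ \beta x_i+\beta\Delta_{ij}\ \ge\ \beta x_i+c+\Delta_{kl}+c'\ \ge\ x_l+c' .$$

The output is thus a solution, and it lies below every solution. □

*Proof of Proposition 1.* Run Algorithm 1. Report infeasibility if a positive cycle appears, if a limit of Lemma 2 or 3 is exceeded, or if the output is not a solution. By the two lemmas, none of this happens on a feasible system. The number of rounds and passes is polynomial. Each one adds only polynomially many bits to the numbers involved. □

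### 3.3 Repair of arbitrary networks

The remaining steps are classical. We use the doubling of variables of [10], and the limited backtracking of [9] as adapted to integer variables in [2].

A *literal* is a variable or its opposite. Every inequality can be written $aP+bQ\le c$, with $a,b>0$ and literals $P,Q$. A box is described by a lower bound $\ell(P)$ for each literal, the upper bound of $P$ being $-\ell(-P)$.

**Definition 4** (Stable box). *A box is stable if it is nonempty and, for every inequality $aP+bQ\le c$,*
$$b\,\ell(-Q)\ge a\,\ell(P)-c,\qquad a\,\ell(-P)\ge b\,\ell(Q)-c.\tag{3}$$

Stable boxes are the nonempty fixpoints of bound propagation. A solution is a stable box with one point.

**Lemma 4.** *The projection of any solution on any stable box is a solution.*

*Proof.* Consider $aP+bQ\le c$. If the projection increases neither $P$ nor $Q$, the inequality still holds. If it increases $P$, say, then $P$ takes the value $\ell(P)$, while $Q\le-\ell(-Q)$. The first inequality of (3) then applies. □

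**Lemma 5.** *If all ratios are powers of $\beta$, one can compute in polynomial time the largest stable box contained in a given box $\mathcal B$, or report that $\mathcal B$ contains no stable box.*

*Proof.* View (3) as a system in the unknowns $\ell(P)$, each confined to the range of $P$ in $\mathcal B$. After dividing by the smaller coefficient and rounding the constant up, each inequality has the form $y\ge\beta^ex+c$ or $\beta^ey\ge x+c$.

For $e\ge1$, replace it by a path of $e$ up arcs or $e$ down arcs. The constant goes on the last up arc or on the first down arc. The new unknowns receive bounds wide enough to contain the values $\beta^jx$ or $\lceil(x+c)/\beta^j\rceil$. This gives an equivalent monotone system of polynomial size.

Compute its least solution by Proposition 1. If there is none, or if it describes an empty box, then $\mathcal B$ contains no stable box. Otherwise it describes the largest one. □

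*Proof of Theorem 1, case 1.* Apply Lemma 5 to the box obtained after the move. If it contains no stable box, there is no repair. Otherwise, its largest stable box contains every repair. By Lemma 4, the projection of $\mathcal S_0$ on this stable box is a repair, and it is therefore the closest one.

For feasibility without $\mathcal S_0$, start from the box of the domains. While the box has several points, split one nontrivial interval in half, and apply Lemma 5 to both halves. If neither contains a stable box, report infeasibility. Otherwise continue with a stable box found in either half. By Lemma 4, if the network has a solution, then the current box always contains one. Each variable is split $O(\log D_{\max})$ times, and the final point is tested directly. □

## 4 Repair of cycles for all other ratios

We fix coprime integers $u>v\ge2$. A *letter* is a map on $\mathbb Z$ of one of the forms
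$$x\mapsto\left\lceil\frac{ux+c}{v}\right\rceil\ \text{(expanding)},\qquad x\mapsto\left\lceil\frac{vx+c}{u}\right\rceil\ \text{(contracting)},$$
with $c\in\mathbb Z$. A *word* is a composition of letters, and is nondecreasing. For a letter $f$, the condition $f(X)\le Y$ is one inequality of ratio $u/v$.

Floors may be used in place of ceilings, by changing $c$. Likewise, a translation can be absorbed into an adjacent letter.

We build a word that never decreases its argument, and whose fixed points encode the satisfying assignments of a formula. Excluding periodic sets of integers is in the spirit of simultaneous incongruences [17]. Here, however, only the two moduli $u$ and $v$ are available, and all tests must lie along one cycle.

### 4.1 Words that read one digit

Let $U(x)=\lfloor ux/v\rfloor$ and $V(y)=\lceil vy/u\rceil$. The map $U$ is strictly increasing, and $V(y)\le x$ if and only if $y\le U(x)$. Hence, for all $j\ge0$,
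$$V^j(y)=x\quad\Longleftrightarrow\quad U^j(x-1)<y\le U^j(x).\tag{4}$$

Define the *digits* of $x$ by $\delta_j(x)=U^j(x)\bmod v$. They are analogous to the parity vectors of Terras [18], and related to numeration in a rational base [1]. The following property is standard in that setting.

**Property 1.** *The map $x\mapsto(\delta_0(x),\dots,\delta_{K-1}(x))$ induces a bijection from $\mathbb Z/v^K\mathbb Z$ to $\{0,\dots,v-1\}^K$, which sends 0 to the zero vector.*

*Proof.* We have $U^j(x+v^jz)=U^j(x)+u^jz$. So $\delta_j(x)$ depends only on $x\bmod v^{j+1}$. If $x'=x+v^jz$ with $v\nmid z$, then $\delta_j(x')\ne\delta_j(x)$, because $u$ is coprime to $v$. The map is therefore injective, and hence bijective. □

We write $[\,\cdot\,]$ for the 0–1 value of a condition.

**Lemma 6.** *For $j\ge0$ and $0\le r<v$, there is a word $T_{j,r}$, made of $j+1$ expanding letters followed by $j+1$ contracting letters, such that*
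$$T_{j,r}(x)=x+[\delta_j(x)=r].$$

*Proof.* Let $0\le r_0<v$ satisfy $ur_0\equiv-1\pmod v$. The letter $U'(x)=\lfloor(ux+1)/v\rfloor$ equals $U(x)+[x\equiv r_0\bmod v]$. By (4), $V(U'(x))=x+[x\equiv r_0\bmod v]$. Thus
$$E_r(x)=V(U'(x+r_0-r))-(r_0-r)$$
equals $x+[x\equiv r\bmod v]$. By (4) again, $T_{j,r}=V^j\circ E_r\circ U^j$ has the required values. □

### 4.2 Words that exclude a pattern

A *pattern of size $t$* on vectors $d\in\{0,\dots,v-1\}^k$ is a nonempty conjunction of at most $t$ conditions $d_j=r$, with $0\le j<k$. We fix $t\ge2$, and let $\mu$ be the least integer with $(u/v)^\mu\ge t$. We set
$$N=v^{\mu+k},\qquad d(x)=(\delta_\mu(x),\dots,\delta_{\mu+k-1}(x)).$$
By Property 1, $d$ is a bijection from the multiples of $v^\mu$ in $[0,N-1]$ onto $\{0,\dots,v-1\}^k$, and $d(0)=0$.

**Proposition 2.** *Given $k$ and a list of $J$ patterns of size $t$, one can build, in time polynomial in $k$ and $J$, a word $F$ with the following properties. The constants of its letters are bounded in terms of $u$ and $v$.*

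1. *$F(x)\ge x$ for all $x$.*
2. *$F(x)=x$ if and only if $v^\mu\mid x$ and $d(x)$ matches no pattern.*
3. *Every initial segment $g$ of $F$ satisfies $g(N)-g(0)\le u^{\mu+k}$.*

*Proof.* We first build a rounding word. Let $E$ be the composition of all $T_{j,r}$ with $j<\mu$ and $r\ne0$. Then $E(x)\ge x$, with equality exactly when $v^\mu\mid x$. Since $E$ is nondecreasing, its iterates cannot jump over a multiple of $v^\mu$. So $R=E^{v^\mu}$ rounds every integer up to a multiple of $v^\mu$. The length of $R$ depends only on $u,v,t$.

Now take a pattern $\pi$. For each of its conditions $d_j=r$, consider the word
$$y\mapsto T_{j,r}(y)-1=y-[\delta_j(y)\ne r],$$
and let $W_\pi$ be the composition of these words. If the digits of $y$ satisfy all the conditions, then $W_\pi(y)=y$. Otherwise, the first failed condition lowers the value by one, and each later word lowers it by at most one. In that case $y-t\le W_\pi(y)\le y-1$.

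Define
$$G_\pi(x)=V^\mu\big(W_\pi(U^\mu(x))+1\big).$$
Let $x$ be a multiple of $v^\mu$, and let $y=U^\mu(x)$. Then $\delta_j(y)=\delta_{\mu+j}(x)$ and $y=(u/v)^\mu x$. Therefore
$$U^\mu(x-1)\le(u/v)^\mu(x-1)\le y-t .$$
By (4), $V^\mu$ maps all of $[y-t+1,y]$ to $x$, and maps $y+1$ to $x+1$. Hence
$$G_\pi(x)=x+[d(x)\text{ matches }\pi]\qquad\text{whenever }v^\mu\mid x .$$

For the patterns $\pi_1,\dots,\pi_J$, we take
$$F=R\circ G_{\pi_J}\circ R\circ\dots\circ R\circ G_{\pi_1}\circ R .$$
Every $G_\pi$ receives a multiple of $v^\mu$, so no factor lowers the current value. This proves items 1 and 2. The translation between two consecutive letters is $O(v)$, so the constants remain bounded after absorption.

Finally, call *height* of an initial segment its number of expanding letters minus its number of contracting letters. All heights lie between 0 and $\mu+k$. By induction on its length, a segment $g$ of height $h$ satisfies
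$$g(x+N)=g(x)+u^hv^{\mu+k-h}.$$
Indeed, this increment is divisible by $v$ before an expanding letter, and by $u$ before a contracting letter. This proves item 3. □

### 4.3 From formulas to cycles

**Lemma 7.** *Fix integers $w,B\ge1$, and let $\eta=(\log_2v)/B$. There is a constant $t$ such that a $w$-CNF formula $\varphi$ on $n$ variables can be turned, in polynomial time, into a list of patterns of size $t$ on $k$ digits, where:*

- *$v^k=O(2^{(1+\eta)n})$;*
- *the zero vector matches no pattern;*
- *some nonzero vector matches no pattern if and only if $\varphi$ is satisfiable.*

*Proof.* Group the Boolean variables into blocks of at most $B$. Encode each block by $B'=\lceil B/\log_2v\rceil$ digits, through a surjection onto its assignments. Add one more digit $s$, the *switch*. Then $k=1+B'\lceil n/B\rceil$, which gives the bound on $v^k$. We use the following patterns:

- $s=r$, for each $r\ge2$;
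- $s=0$ and $d_j=r$, for each other digit $d_j$ and each $r\ne0$;
- for each clause, $s=1$ together with any choice of the digits of its blocks that falsifies it.

They have size $t=wB'+1$. The vectors matching no pattern are the zero vector, and the vectors with $s=1$ that encode a satisfying assignment. □

*Proof of Theorem 1, case 2.* Membership in NP is clear. For hardness, suppose first that $\Lambda$ contains a non-integer $u/v$, written in lowest terms. Apply Lemma 7 with $w=3$ and $B=1$, and then Proposition 2.

Write $F=f_L\circ\dots\circ f_1$ as a composition of letters, and let $g_i=f_i\circ\dots\circ f_1$, with $g_0$ the identity. Consider the cycle
$$f_i(X_{i-1})\le X_i\quad(1\le i\le L),\qquad X_L=X_0,\tag{5}$$
where $X_i$ has domain $[g_i(0),g_i(N-1)]$ for $0\le i<L$.

A solution with $X_0=x$ satisfies $F(x)\le x$, and hence $F(x)=x$. Conversely, a fixed point $x\in[0,N-1]$ gives the solution $X_i=g_i(x)$. Since $F(0)=0$, we may take $X_i=g_i(0)$ as the initial solution. The move raises $X_0$ from 0 to 1. A repair exists if and only if $F$ has a fixed point in $[1,N-1]$, that is, if and only if $\varphi$ is satisfiable.

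Suppose now that $\Lambda$ contains only integers. Write each element greater than 1 as a power of an integer that is not a perfect power. At least two different bases occur, so $\Lambda$ contains $p,q\ge2$ with $\log p/\log q$ irrational. There are then $i,j\ge1$ with $1<p^i/q^j<2$. Write this number as $u/v$ in lowest terms, so that $v\ge2$, and let $\gamma=p^i/u=q^j/v$.

An expanding letter equals $x\mapsto\lceil(p^ix+\gamma c)/q^j\rceil$. It is the composition of $i$ multiplications by $p$, the last of which also adds $\gamma c$, and of $j$ maps $x\mapsto\lceil x/q\rceil$. A contracting letter is handled in the same way, with $p^i$ and $q^j$ exchanged. This writes the same map $F$ with ratios $p$ and $q$ only, and with bounded constants. We conclude by forming (5) from this longer composition. □

**Remark 1.** With $u/v=3/2$, every constraint of (5) is $3X-2Y\le c$ or $2X-3Y\le c$, with $c$ bounded, and every variable occurs in exactly two constraints. For such inequalities, the lower bounds of a stable box form a solution, by (3). So deciding whether bound propagation has a nonempty fixpoint is also NP-complete on these cycles. Lemma 5 computes this fixpoint in polynomial time for all binary inequalities with coefficients in $\{\pm1,\pm2\}$.

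## 5 Optimality of propagation on cycles

The reduction uses almost all the information carried by $X_0$, which gives the fine-grained bound.

*Proof of Theorem 2.* We use the cycle (5) for a $w$-CNF formula, with $B$ chosen independently of $w$. For fixed $w$, its encoding length is polynomial in $n$, and $\mu$ is a constant.

1. The domain of $X_0$ has $N=O(2^{(1+\eta)n})$ values. Choose $B$ so that $\eta\le\varepsilon/2$. An algorithm running in time $D_{\min}^{1-\varepsilon}|I|^{O(1)}$ would solve $w$-SAT in time $2^{(1-\varepsilon/2)n}n^{O(1)}$ for every $w$. This contradicts SETH.

2. Take $u=v+1$ and $\kappa=\log(v+1)/\log v$. By item 3 of Proposition 2,
$$D_{\max}\le u^{\mu+k}+1=O(2^{\kappa(1+\eta)n}).$$
Choose $v$, and then $B$, so that $\kappa(1+\eta)\le1+\varepsilon/2$. The same contradiction follows. □

The same cycles apply to a dataflow model. A *weighted circuit* has transitions $\tau_1,\dots,\tau_L=\tau_0$ and, for each $i$, a place initially holding $M_i\ge0$ tokens. Firing $\tau_{i-1}$ adds $a_i$ tokens to this place. Firing $\tau_i$ requires and removes $b_i$ of them. Such systems are studied in [19], and a polynomial sufficient condition for their liveness is given in [15].

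**Corollary 1.** *Deciding whether a weighted circuit can reach a deadlock is NP-complete, even when all weights belong to $\{2,3\}$.*

*Proof.* After $x_i$ firings of each $\tau_i$, no transition is enabled exactly when
$$a_ix_{i-1}+(M_i-b_i+1)\le b_ix_i\qquad\text{for all }i.\tag{6}$$
A deadlock thus gives a nonnegative integer solution of (6). Conversely, the firing counts can never exceed such a solution, so its existence makes every run stop. Membership in NP follows, since integer programming is in NP [16].

For hardness, take $u/v=3/2$ and add the pattern $s=0$ to those of Lemma 7. Then $F$ has a fixed point if and only if $\varphi$ is satisfiable, and in that case it has one in $[0,N-1]$.

In (5), drop the domains and substitute $X_i=x_i+g_i(0)$ for $0\le i<L$. The new system has a nonnegative solution exactly when $\varphi$ is satisfiable. Its letters map 0 to 0, except for the last one, which maps 0 to $F(0)\ge0$. Their constants therefore satisfy $c_i>-b_i$. Setting $M_i=c_i+b_i-1\ge0$ turns the system into (6). □

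## 6 Conclusion

We have determined how far the repair procedure of [3] can be accelerated on binary linear inequalities over integer variables. When the ratios are powers of one integer, propagation can take exponentially many steps, but a saturation algorithm returns the same repair in polynomial time. For any other set of ratios, a feasible starting point, a unit move and a single cycle already make the problem NP-complete. Under SETH, propagation then has essentially the best possible dependence on the smallest domain size.

These are worst-case results, and we have not evaluated Algorithm 1 experimentally. Our bound of $O(n^3+\log D)$ rounds may be far from tight. The classification does not cover networks mixing real and integer variables, nor the disjunctions and ternary inequalities also considered in [3].
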